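# On the Stability of Monadic Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brede and Botta proved that backward induction solves monadic sequential decision problems when the measure satisfies three conditions. One of them says that measuring in two stages gives the same result as measuring once. We determine how far this condition can be relaxed. Throughout, the monad is finitary, rewards are arbitrary real numbers combined by addition, and measures are monotone and satisfy the other two conditions.

Suppose that the errors in the relaxed condition span an interval of width ω. Backward induction then loses at most (n−1)ω over n steps. For commutative monads, non-empty lists and finitely generated convex sets of distributions, we show that running it with a corrected measure loses at most ω, whatever the horizon. For a general monad, such a correction exists exactly when ω is finite and the long-run value of the measure is additive over independent steps. Otherwise every choice of measures incurs a worst-case loss that is linear in n or infinite.

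Unless P = NP, neither bound can be improved in general. For one explicit measure, no polynomial-time algorithm guarantees a loss below (n−1)ω. For another, defined on lists, sets and distributions, none guarantees (1−η)ω for a fixed η > 0.

## 1 Introduction

In the framework of Botta, Jansson and Ionescu (2017), a monad describes the uncertainty in a sequential decision problem (SDP), and a measure turns the possible total rewards into one value. Brede and Botta (2021) showed that backward induction maximises this *measured total reward* under three conditions. Their second condition, `measJoinSpec`, is the one that permits measuring step by step. It is also fragile, since a small change to an admissible measure can destroy it.

Three questions follow:

- If the condition holds up to a bounded error, must the loss grow with the horizon?
- How does the answer depend on the monad?
- Could a different efficient algorithm do better?

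We answer them for finitary monads, additive real rewards, and monotone measures that satisfy the first and third conditions. Our contributions are the following.

- We attach to a measure its *defect* ω and, when ω is finite, a canonical corrected measure. We prove that the corrected measure satisfies all three conditions as soon as it is additive over independent steps. Thus, if errors do not accumulate when the steps ignore each other, they accumulate in no SDP.
- We deduce a trichotomy. The best worst-case loss of backward induction is at most ω at all horizons, or linear in the horizon, or already infinite for two steps.
- We exclude the linear case for commutative monads, non-empty lists and finitely generated convex sets of distributions.
- We give two measures for which the bounds (n−1)ω and ω, respectively, are optimal among all polynomial-time algorithms, unless P = NP.

Earlier work on related questions concerns probability. Marthe et al. (2023) characterise the continuous criteria that dynamic programming optimises exactly. Iancu et al. (2015) compare static and nested coherent risk measures up to multiplicative factors. Šmíd (2026) bounds the accumulated loss from inexact optimisation when the criterion itself decomposes exactly.

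Closest in spirit are Chambers and Echenique (2025). They show that ε-approximate reduction of binary compound lotteries over d+1 prizes yields an expected utility within dε. Our hypothesis is different, since it covers compound structures of every arity and assumes invariance under shifts. We know of no earlier stability theorem for measures on general monads.

Section 2 fixes the setting and Section 3 states the results. They are proved in Sections 4 and 5, and their scope is discussed in Section 6. The proofs use classical mathematics and have not been machine-checked.

## 2 Monadic sequential decision problems

### 2.1 Measures

Let $M$ be a monad on sets. We assume that it is *finitary*: each $m\in MA$ equals $\mathrm{map}\,f\,m'$ for some finite set $I$, some $f:I\to A$ and some $m'\in MI$. For $m\in M\mathbb R$ we write $v+m$ for $\mathrm{map}\,(v+)\,m$.

A measure $\rho:M\mathbb R\to\mathbb R$ is *normal* if it satisfies

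- **Monotonicity.** If $f\le g$ pointwise, then $\rho(\mathrm{map}\,f\,m)\le\rho(\mathrm{map}\,g\,m)$.
- **Condition 1.** $\rho(\mathrm{pure}\,v)=v$.
- **Condition 3.** $\rho(v+m)=v+\rho(m)$.

It is *exact* if it is normal and also satisfies

- **Condition 2.** $\rho(\mathrm{join}\,\Phi)=\rho(\mathrm{map}\,\rho\,\Phi)$ for all $\Phi\in M(M\mathbb R)$.

The numbering is that of Brede and Botta. We use their variant of Condition 3 without a non-emptiness premise, so the lists and sets in our monads are non-empty. Distributions have finite support.

For a normal measure, monotonicity and Condition 3 give

$$\alpha\le f-g\le\beta\quad\Longrightarrow\quad \alpha\le\rho(\mathrm{map}\,f\,m)-\rho(\mathrm{map}\,g\,m)\le\beta. \tag{1}$$

### 2.2 Problems and solutions

An SDP of horizon $n$ has finite non-empty state sets $X_0,\dots,X_n$ and finite non-empty control sets $Y_t(x)$. It has transitions $\mathrm{next}_t(x,y)\in MX_{t+1}$ and rewards $r_t(x,y,x')\in\mathbb R$. A policy for step $t$ assigns a control to each state in $X_t$.

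The structure of total rewards of a policy sequence is defined by $\mathrm{out}([\,],x)=\mathrm{pure}\,0$ and

$$\mathrm{out}(p::ps,x)=\mathrm{next}_t(x,p\,x)\gg\!=\lambda x'.\ r_t(x,p\,x,x')+\mathrm{out}(ps,x').$$

We fix a normal measure $\rho$. The objective is the measured total reward $\mathrm{val}'=\rho\circ\mathrm{out}$.

The algorithm need not use the same measure as the objective. A *schedule* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ of normal measures, and a single measure stands for the constant schedule. The value function of $\sigma$ is given by $\mathrm{val}_\sigma([\,],x)=0$ and

$$\mathrm{val}_\sigma(p::ps,x)=\sigma_t\big(\mathrm{map}\,(\lambda x'.\ r_t(x,p\,x,x')+\mathrm{val}_\sigma(ps,x'))\ \mathrm{next}_t(x,p\,x)\big).$$

Backward induction with $\sigma$ works from the last step to the first and chooses a maximising control in every state. By monotonicity and induction, its output maximises $\mathrm{val}_\sigma(\cdot,x)$ for every $x$.

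**Example 1 (Capped optimism).** On lists, finite sets or distributions, let

$$\rho_{\rm cap}(m)=\min(\max m,\ 1+\min m),$$

where the extrema of a distribution are those of its support. The decision maker hopes for the best case, but credits it with at most one unit more than the worst.

**Example 2 (Switching costs).** Let $WA$ consist of the non-empty finite sets of pairs $(w,a)$ with $w\in\{0,1\}^*$ and $a\in A$. The unit sends $a$ to the singleton with the empty word, and

$$m\gg\!=f\ =\ \{(ww',b):(w,a)\in m,\ (w',b)\in f\,a\}.$$

This is non-determinism with a log, say of the modes of a machine. Let $\mathrm{sw}(w)$ count the adjacent unequal letters of $w$. The worst-case reward net of switching costs is

$$\rho_{\rm sw}(m)=\min\{v-\mathrm{sw}(w):(w,v)\in m\}.$$

Both measures are normal.

## 3 Approximate correctness for monadic backward induction

### 3.1 Regret and defect

The optimality predicate of Brede and Botta quantifies over all initial states. Accordingly, the *regret* of $ps$ is

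$$\max_{x\in X_0}\ \max_{ps'}\ \big(\mathrm{val}'(ps',x)-\mathrm{val}'(ps,x)\big).$$

Let $R_n(\sigma)$ be the supremum of the regret over all SDPs of horizon $n$ and all possible outputs of backward induction with $\sigma$. Let $R_n^*$ be the infimum of $R_n(\sigma)$ over all schedules.

To quantify the failure of Condition 2, put

$$\Delta(\Phi)=\rho(\mathrm{map}\,\rho\,\Phi)-\rho(\mathrm{join}\,\Phi),\qquad \delta_+=\sup\Delta,\qquad\delta_-=-\inf\Delta .$$

Both bounds are non-negative because $\Delta(\mathrm{pure}\,m)=0$. The *defect* of $\rho$ is $\omega=\delta_++\delta_-$. It vanishes precisely when $\rho$ is exact. For $m\in MA$ and $f:A\to M\mathbb R$ we have

$$-\delta_-\le\rho(\mathrm{map}\,(\rho\circ f)\,m)-\rho(m\gg\!=f)\le\delta_+. \tag{2}$$

### 3.2 The corrected measure

The total reward of two independent steps is

$$m\otimes m'=m\gg\!=\lambda v.\ v+m'.$$

This operation is associative with unit $\mathrm{pure}\,0$, and we write $m^N$ for its powers. By (2) and Condition 3,

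$$-\delta_-\le\rho(m)+\rho(m')-\rho(m\otimes m')\le\delta_+. \tag{3}$$

When $\omega<\infty$, the *corrected measure* is the long-run value

$$\bar\rho(m)=\lim_{N\to\infty}\rho(m^N)/N .$$

Lemma 1 shows that the limit exists. We call $\bar\rho$ *additive* if $\bar\rho(m\otimes m')=\bar\rho(m)+\bar\rho(m')$ for all $m,m'$.

**Example 1, continued.** Let $l$ and $h$ be the least and greatest entries of $\mathrm{join}\,\Phi$. All entries of $\mathrm{map}\,\rho_{\rm cap}\,\Phi$ lie in $[l,h]$. The least is at most $l+1$ and the greatest is at least $\min(h,l+1)$. Hence

$$\min(h,l+1)\le\rho_{\rm cap}(\mathrm{map}\,\rho_{\rm cap}\,\Phi)\le\min(h,l+2),$$

so $0\le\Delta\le1$. Two independent steps that each pay 0 or 1 attain $\Delta=1$. Thus $\omega=1$. The corrected measure is the minimum, which is additive.

**Example 2, continued.** Since $\mathrm{sw}(ww')-\mathrm{sw}(w)-\mathrm{sw}(w')\in\{0,1\}$, we again have $0\le\Delta\le1$. Let $a$ and $b$ be the singletons with reward 0 that log the letters 0 and 1, respectively. They attain $\Delta=1$, so $\omega=1$. Here $\bar\rho(a)=\bar\rho(b)=0$ but $\bar\rho(a\otimes b)=-2$, so the corrected measure is not additive.

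### 3.3 Results

**Theorem 1 (Trichotomy).** *Let $\rho$ be a normal measure of defect $\omega$ on a finitary monad.*

*(a) If $\omega<\infty$ and $\bar\rho$ is additive, then $\bar\rho$ is exact, $|\rho-\bar\rho|\le\omega$, and $R_n(\bar\rho)\le\omega$ for all $n$.*

*(b) If $\omega<\infty$ and $\bar\rho$ is not additive, then there is $\kappa>0$ such that $\kappa n\le R_n^*\le R_n(\rho)\le(n-1)\omega$ for all $n\ge2$.*

*(c) If $\omega=\infty$, then $R_n^*=\infty$ for all $n\ge2$.*

**Theorem 2 (Stable monads).** *Every normal measure of finite defect falls under case (a) if the monad is finitary and commutative, or is the monad of non-empty lists, or is the monad of non-empty finitely generated convex sets of distributions.*

For the complexity statements, an SDP is given by explicit tables with rational entries.

**Theorem 3 (Optimality).** *Assume P ≠ NP.*

*(a) For $\rho_{\rm sw}$ and each fixed $n\ge2$, no polynomial-time algorithm always returns a policy sequence of regret less than $n-1=(n-1)\omega$.*

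*(b) For $\rho_{\rm cap}$ on lists, finite sets or distributions, and each fixed $\eta>0$, no polynomial-time algorithm always returns a policy sequence of regret at most $1-\eta=(1-\eta)\omega$. Here the horizon is part of the input.*

Tabulated backward induction meets these two thresholds in polynomial time, using $\rho_{\rm sw}$ and the minimum, respectively.

## 4 Stability proofs

In Sections 4.1–4.3 we assume $\omega<\infty$.

### 4.1 Homogenisation

The first step is the limit construction of Hyers (1941), which is also standard for quasimorphisms (Calegari, 2009).

**Lemma 1.** *The limit $\bar\rho$ exists and is a normal measure. Moreover:*

1. *$-\delta_-\le\rho-\bar\rho\le\delta_+$, and $\bar\rho(m^N)=N\bar\rho(m)$.*
2. *$|\bar\rho(\mathrm{map}\,\bar\rho\,\Phi)-\bar\rho(\mathrm{join}\,\Phi)|\le2\omega$ for all $\Phi$.*
3. *If $\tau$ is exact and $\rho-\tau$ is bounded, then $\bar\rho=\tau$.*

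*Proof.* Put $a_N=\rho(m^N)$. By (3), $a_N+\delta_-$ is subadditive and $a_N-\delta_+$ is superadditive. By Fekete's lemma, $a_N/N$ converges to a limit in $[a_1-\delta_+,\,a_1+\delta_-]$. Passing to a subsequence gives the identity in item 1.

Conditions 1 and 3 follow from $(\mathrm{pure}\,v)^N=\mathrm{pure}\,(Nv)$ and $(v+m)^N=Nv+m^N$. For monotonicity, let $m^{(N)}\in M(A^N)$ run $m\in MA$ a total of $N$ times and collect the results. Then $(\mathrm{map}\,f\,m)^N$ is the image of $m^{(N)}$ under $(x_i)\mapsto\sum_if(x_i)$, so the monotonicity of $\rho$ passes to the limit.

For item 2, put $e=\rho-\bar\rho$. The difference in question is

$$\big[\bar\rho(\mathrm{map}\,\bar\rho\,\Phi)-\bar\rho(\mathrm{map}\,\rho\,\Phi)\big]+\big[-e(\mathrm{map}\,\rho\,\Phi)\big]+\Delta(\Phi)+e(\mathrm{join}\,\Phi).$$

By (1) and item 1, the first two terms lie in $[-\delta_+,\delta_-]$. The last two lie in $[-\delta_-,\delta_+]$.

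For item 3, applying (3) to $\tau$ gives $\tau(m^N)=N\tau(m)$. Divide the bounded quantity $\rho(m^N)-\tau(m^N)$ by $N$. ∎

### 4.2 Lemmas

Additivity concerns steps that ignore earlier outcomes, whereas Condition 2 concerns steps that depend on them. We bridge this gap by stopping. Doing $b$ after every success of an experiment is almost the same as repeating "wait for a success, then do $b$". In the second description, $b$ is unconditional.

We work in the writer transformer $TA=M(\mathbb R\times A)$. Its elements are computations that collect a reward and return a result. It is a monad with $\mathrm{return}\,a=\mathrm{pure}\,(0,a)$ and bind

$$c\triangleright f=c\gg\!=\lambda(v,a).\ \mathrm{map}\,(\lambda(w,b).\,(v+w,b))\,(f\,a).$$

We identify $T1$ with $M\mathbb R$, and write $\langle c\rangle=\mathrm{map}\ \mathrm{fst}\ c$ for $c$ with its result discarded. Thus $c\triangleright(\lambda a.\,m)=\langle c\rangle\otimes m$.

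**Cutting.** Continuations of value zero can all be removed at the price of a single error.

**Lemma 2.** *Let $c\in TA$ and $f:A\to M\mathbb R$, with $\bar\rho(f\,a)=0$ for all $a$. Then $|\bar\rho(c\triangleright f)-\bar\rho\langle c\rangle|\le2\omega$.*

*Proof.* Put $g(v,a)=v+f\,a$. Then $c\triangleright f=c\gg\!=g$ and $\bar\rho\circ g=\mathrm{fst}$. Apply Lemma 1(2) to $\mathrm{map}\,g\,c$. ∎

**Stopping.** A *stopping rule* is a finite binary tree $S$, that is, a leaf or a pair $(S_0,S_1)$ of stopping rules. For $c\in T\{0,1\}$, define $c^S\in M\mathbb R$ by

$$c^{\rm leaf}=\mathrm{pure}\,0,\qquad c^{(S_0,S_1)}=c\triangleright\lambda\beta.\ c^{S_\beta}.$$

The next lemma is an analogue of the optional stopping theorem for martingales. It has no error term and does not assume additivity.

**Lemma 3.** *If $\bar\rho\langle c\rangle=0$, then $\bar\rho(c^S)=0$ for every stopping rule $S$.*

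*Proof.* Let $L$ be at least the depth of $S$. Let $\tilde c\in T\{0,\dots,L\}$ behave like $c^S$ and return the number of times it ran $c$. Performing the missing runs gives, by induction on $S$,

$$\tilde c\triangleright\lambda j.\ \langle c\rangle^{L-j}=\langle c\rangle^L .$$

Every power of $\langle c\rangle$ has value zero, so Lemma 2 yields $|\bar\rho(c^S)|\le2\omega$.

This bound holds for every stopping rule. Grafting $S'$ onto each leaf of $S$ gives a rule whose computation is $c^S\otimes c^{S'}$. The bound therefore applies to $(c^S)^N$, and $N|\bar\rho(c^S)|\le2\omega$ for all $N$. ∎

**Conditional insertion.** Recall that $b^0=\mathrm{pure}\,0$ and $b^1=b$.

**Lemma 4.** *Let $\bar\rho$ be additive. If $c\in T\{0,1\}$ and $b\in M\mathbb R$ satisfy $\bar\rho\langle c\rangle=\bar\rho(b)=0$, then $\bar\rho(c\triangleright\lambda\beta.\,b^\beta)=0$.*

*Proof.* Let $q\in T\{0,1\}$ run $c$ with result $\beta$, then run $b^\beta$, and return $\beta$. For every $h:\{0,1\}\to M\mathbb R$,

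$$q\triangleright h=c\triangleright\lambda\beta.\ b^\beta\otimes h(\beta).$$

We must show that $\bar\rho\langle q\rangle=0$.

Let $w_k$ repeat $c$ until it returns 1, but at most $k$ times:

$$w_0=\mathrm{pure}\,0,\qquad w_k=c\triangleright\lambda\beta.\ \text{if }\beta=1\text{ then }\mathrm{pure}\,0\text{ else }w_{k-1}.$$

By Lemma 3, $\bar\rho(w_k)=0$. Fix $N\ge1$. For $0\le i,k\le N$ put

$$Z(i,k)=w_k\otimes b\otimes(w_N\otimes b)^i.$$

Additivity gives $\bar\rho(Z(i,k))=0$. For $i,k\ge1$, unfolding $w_k$ gives

$$\begin{aligned}Z(i,k)&=c\triangleright\lambda\beta.\ \text{if }\beta=1\text{ then }b\otimes Z(i-1,N)\text{ else }Z(i,k-1)\\&=q\triangleright\lambda\beta.\ \text{if }\beta=1\text{ then }Z(i-1,N)\text{ else }Z(i,k-1).\end{aligned}$$

Each unfolding lowers $\min(i,k)$ by at most one. Starting from $Z(N,N)$, we can therefore unfold $N$ times along every branch. This gives $Z(N,N)=q^{(N)}\triangleright h$. Here $q^{(N)}$ runs $q$ a total of $N$ times and returns all the results, and every value of $h$ is some $Z(i,k)$.

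Since $\langle q^{(N)}\rangle=\langle q\rangle^N$, Lemma 2 yields $N\,|\bar\rho\langle q\rangle|\le2\omega$. As $N$ was arbitrary, $\bar\rho\langle q\rangle=0$. ∎

### 4.3 Exactness of the corrected measure

**Proposition 5.** *The measure $\bar\rho$ is exact if and only if it is additive.*

*Proof.* Exact measures are additive by (3). Conversely, let $\bar\rho$ be additive and let $\Phi\in M(M\mathbb R)$. Since $M$ is finitary, $\Phi=\mathrm{map}\,g\,m$ for some $m\in M\{1,\dots,k\}$. For $0\le j\le k$ define

$$g_j(i)=\begin{cases}g(i)&\text{if }i\le j,\\ \mathrm{pure}\,(\bar\rho(g(i)))&\text{if }i>j,\end{cases}\qquad\quad m_j=m\gg\!=g_j.$$

Then $m_0=\mathrm{map}\,\bar\rho\,\Phi$ and $m_k=\mathrm{join}\,\Phi$. It suffices to prove $\bar\rho(m_j)=\bar\rho(m_{j-1})$ for $j\ge1$.

Put $\theta=\bar\rho(m_{j-1})$. Writing $[i=j]$ for the indicator, let

$$c=m\gg\!=\lambda i.\ \mathrm{map}\,(\lambda v.\,(v-\theta,[i=j]))\,(g_{j-1}(i)),\qquad b=-\bar\rho(g(j))+g(j).$$

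The monad laws give $\langle c\rangle=-\theta+m_{j-1}$ and $c\triangleright\lambda\beta.\,b^\beta=-\theta+m_j$. Both $\langle c\rangle$ and $b$ have value zero, so Lemma 4 gives $\bar\rho(m_j)=\theta$. ∎

### 4.4 The regret of backward induction

The linear upper bound follows by tracking errors through the induction of Brede and Botta.

**Lemma 6.** *If $\omega<\infty$, then on policy sequences of length $n\ge1$,*

$$-(n-1)\delta_-\le\mathrm{val}_\rho-\mathrm{val}'\le(n-1)\delta_+ .$$

*Consequently $R_n(\rho)\le(n-1)\omega$.*

*Proof.* For $n=1$ the two functions coincide. Let $ps$ have length $n$. In the definition of $\mathrm{val}_\rho(p::ps,x)$, replace $\mathrm{val}_\rho(ps,\cdot)$ by $\mathrm{val}'(ps,\cdot)$, and call the result $u$. By (1) and the induction hypothesis,

$$\mathrm{val}_\rho(p::ps,x)-u\in[-(n-1)\delta_-,\,(n-1)\delta_+].$$

By Condition 3 and (2), $u-\mathrm{val}'(p::ps,x)\in[-\delta_-,\delta_+]$. This completes the induction.

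If $ps$ maximises $\mathrm{val}_\rho$, then for every $ps'$,

$$\mathrm{val}'(ps',x)\le\mathrm{val}_\rho(ps,x)+(n-1)\delta_-\le\mathrm{val}'(ps,x)+(n-1)\omega.\qquad∎$$

For the lower bounds, call an SDP *control-free* if it has one initial state and one control in each state.

**Lemma 7.** *On every control-free SDP of horizon $n$, $|\mathrm{val}_\sigma-\mathrm{val}'|\le R_n(\sigma)$.*

*Proof.* If the two values differ, choose $u$ strictly between them. Add an initial control that leads through fresh states, by pure transitions, to total reward $u$. Both value functions give this option the value $u$. Backward induction selects the wrong option and has regret $|u-\mathrm{val}'|$. Now let $u$ tend to $\mathrm{val}_\sigma$. ∎

For instance, with $\rho=\rho_{\rm cap}$, a sequence of $n$ independent steps that each pay 0 or 1 has $\mathrm{val}_\rho=n$ and $\mathrm{val}'=1$. So $R_n(\rho_{\rm cap})=n-1$, and the correction is needed even for commutative monads.

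*Proof of Theorem 1.*

**Case (a).** By Proposition 5, $\bar\rho$ is exact. Lemma 6 applied to $\bar\rho$ gives $\mathrm{val}_{\bar\rho}=\bar\rho\circ\mathrm{out}$. Hence the output $ps$ of backward induction maximises $\bar\rho\circ\mathrm{out}$. By Lemma 1(1), for every $ps'$,

$$\mathrm{val}'(ps',x)\le\bar\rho(\mathrm{out}(ps,x))+\delta_+\le\mathrm{val}'(ps,x)+\omega.$$

**Case (c).** We show that for every normal $\rho$,

$$R_n^*\ge\omega/6\qquad(n\ge2). \tag{4}$$

Let $R=R_n(\sigma)$ be finite. Since $M$ is finitary, each $\Phi\in M(M\mathbb R)$ is realised by a control-free SDP. Its first step selects an inner structure, its second step pays according to that structure, and all later steps are pure with reward 0. Lemma 7 gives

$$|\sigma_0(\mathrm{map}\,\sigma_1\,\Phi)-\rho(\mathrm{join}\,\Phi)|\le R.$$

The choices $\Phi=\mathrm{pure}\,m$ and $\Phi=\mathrm{map}\ \mathrm{pure}\ m$ show that $|\sigma_1-\rho|\le R$ and $|\sigma_0-\rho|\le R$. With (1) we obtain $|\Delta|\le3R$, which proves (4).

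**Case (b).** The upper bound is Lemma 6. Shifting a pair that violates additivity, we find $a,b$ with $\bar\rho(a)=\bar\rho(b)=0$ and $\theta=\bar\rho(a\otimes b)\ne0$.

Any sequence $m_0,\dots,m_{n-1}$ in $M\mathbb R$ is realised by a control-free SDP whose transitions and rewards ignore the current state. It has

$$\mathrm{val}'=\rho(m_0\otimes\dots\otimes m_{n-1}),\qquad \mathrm{val}_\sigma=\sum_t\sigma_t(m_t).$$

Consider the four sequences $aaaa\dots$, $bbbb\dots$, $abab\dots$ and $baba\dots$ of length $n$. The sum of $\mathrm{val}_\sigma$ over the first two equals its sum over the last two.

By Lemma 1(1), the first two have $\mathrm{val}'=O(1)$. Each of the last two is a power of $a\otimes b$ with at most one extra factor at either end. By (3) and Lemma 1(1), each has $\mathrm{val}'=n\theta/2+O(1)$. The implied constants depend on neither $n$ nor $\sigma$. Lemma 7 therefore gives $4R_n^*\ge n|\theta|-O(1)$.

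Finally, $\omega>0$, since otherwise $\bar\rho=\rho$ would be additive. So (4) covers the finitely many remaining values of $n$. ∎

### 4.5 Stable monads

We now prove Theorem 2. Assume $\omega<\infty$, and write $x\approx y$ when $|x-y|$ is bounded by a constant that depends only on $\rho$.

**Commutative monads.** Here $\otimes$ is commutative, so $(m\otimes m')^N=m^N\otimes m'^N$. Apply (3) and divide by $N$. It follows that $\bar\rho$ is additive. This covers distributions, finite sets and finite multisets.

**Lists.** The list monad is not commutative. By Lemma 1(1) and (3), it suffices to find an exact $\tau$ with $\bar\rho\approx\tau$. We repeatedly use Lemma 1(2), which says that for any number of lists,

$$\bar\rho(\mathrm{concat}[L_1,\dots,L_k])\approx\bar\rho[\bar\rho L_1,\dots,\bar\rho L_k].$$

Put $s=\bar\rho[0,0]$ and $c=[(-s,0),(-s,1)]$. Then $c^S=[-sd_1,\dots,-sd_k]$, where the $d_i$ are the depths of the leaves of $S$. For every $k\ge1$ there is a tree with $k$ leaves whose depths are all within 1 of $\log_2k$. Let $z_k$ be the list of $k$ zeros. Lemma 3 and (1) give

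$$|\bar\rho(z_k)-s\log_2k|\le|s|. \tag{5}$$

*Suppose $s\ne0$.* The measure $\tau[v_1,\dots,v_j]=s\log_2\sum_i2^{v_i/s}$ is exact. Both $\tau$ and $\bar\rho$ commute with shifts, so in comparing them we may assume that all $v_i/s\ge0$. Put $k_i=2^{\lfloor v_i/s\rfloor}$. By (5), $\bar\rho(z_{k_i})\approx v_i$. Hence

$$\bar\rho[v_1,\dots,v_j]\approx\bar\rho[\bar\rho z_{k_1},\dots,\bar\rho z_{k_j}]\approx\bar\rho(z_{k_1+\dots+k_j})\approx s\log_2\sum_ik_i\approx\tau[v_1,\dots,v_j].$$

*Suppose $s=0$.* By (5) and (1), $\min L\le\bar\rho(L)\le\max L$. For $u\ge0$ put $\varphi(u)=\bar\rho[0,u]$. By (1), both $\varphi(u)$ and $u-\varphi(u)$ are non-negative and non-decreasing.

Splitting $[0,0,u]$ after its second and after its first entry gives $\varphi(u)\approx\varphi(\varphi(u))$. Thus $x-\varphi(x)$ is bounded on the range of $\varphi$. Either $\varphi$ is bounded, or its range is unbounded and then $x-\varphi(x)$ is bounded everywhere.

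So on pairs $v\le w$, either $\bar\rho[v,w]\approx v$ throughout or $\bar\rho[v,w]\approx w$ throughout. The mirror argument gives the same alternative on pairs $v\ge w$. Therefore $\bar\rho\approx\tau$ on lists of length two, where $\tau$ is one of the exact measures *first*, *last*, min and max.

This extends to all lists. If $\tau$ is *first*, then $\bar\rho(v::L)\approx\bar\rho[v,\bar\rho L]\approx v$. If $\tau$ is max, split off the entries before a maximal entry, and then those after it. These at most two splittings give $\bar\rho(L)\ge\max L-O(1)$, and we already know $\bar\rho(L)\le\max L$. The other two cases are symmetric.

The logarithmic sums and the maximum are familiar from Bohnenblust's (1940) classification of exactly associative operations.

**Convex sets of distributions.** This monad combines probability and non-determinism (Bonchi et al., 2019). Its elements are convex hulls of non-empty finite sets of distributions, and

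$$K\gg\!=f=\Big\{\sum_a\mu(a)\nu_a:\ \mu\in K,\ \nu_a\in f\,a\Big\}.$$

It receives two monad morphisms. One sends a distribution to its singleton. The other sends a list to the set of all distributions on its entries. Restricting $\rho$ along them gives normal measures of finite defect. By the previous cases, their corrections $\tau_D$ and $\tau_L$ are exact.

The measure $\tau_L$ depends only on the set of entries of a list. By the classification above, it is min or max, and we call it $\operatorname{ext}$.

The hull $K$ of $\mu_1,\dots,\mu_k$ is obtained by binding the set of all distributions on $\{1,\dots,k\}$ with $i\mapsto\{\mu_i\}$. Hence (2) gives $\rho(K)\approx\operatorname{ext}_i\tau_D(\mu_i)$. By exactness and monotonicity, $\tau_D$ of a mixture lies between the least and greatest values of its components. Therefore

$$\rho(K)\approx\tau(K):=\operatorname{ext}_{\mu\in K}\tau_D(\mu).$$

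The measure $\tau$ is normal. It is exact because

$$\tau(K\gg\!=f)=\operatorname{ext}_{\mu\in K}\operatorname{ext}_{\nu_a\in f a}\tau_D\big(\mathrm{map}\,(\lambda a.\,\tau_D(\nu_a))\,\mu\big)=\operatorname{ext}_{\mu\in K}\tau_D(\mathrm{map}\,(\tau\circ f)\,\mu),$$

and the last expression is $\tau(\mathrm{map}\,(\tau\circ f)\,K)$. Lemma 1(3) gives $\bar\rho=\tau$. ∎

## 5 Lower bounds for efficient algorithms

We prove Theorem 3 by two reductions from 3-SAT. Both use the fact that a policy sees the current state but not the route taken to it. Mannor and Tsitsiklis (2011) exploit the same restriction for mean-variance optimisation. Let $F$ be a 3-CNF formula with variable set $V$ and clause set $\mathcal C$.

### 5.1 Switching costs

Put $X_t=V\times\mathcal C$ for all $t$. A control in state $(v,C)$ is a pair $(\alpha,\ell)$, where $\alpha\in\{0,1\}$ is a claimed value of $v$ and $\ell$ is a literal of $C$. Let $v_\ell$ be the variable of $\ell$, and let $\beta_\ell$ be the value that makes $\ell$ true. The transition logs a two-letter word:

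$$\mathrm{next}_t((v,C),(\alpha,\ell))=\{(\alpha\beta_\ell,\ (v_\ell,C')):C'\in\mathcal C\}.$$

The reward is 1 if $\alpha\ne\beta_\ell$, and 0 otherwise.

A trajectory logs a word $\alpha_0\beta_0\dots\alpha_{n-1}\beta_{n-1}$. The rewards cancel the switches within each step, so the net value of the trajectory is

$$-\#\{t:0\le t\le n-2,\ \beta_t\ne\alpha_{t+1}\}.$$

The objective $\mathrm{val}'$ is the minimum of this quantity over trajectories.

**If $F$ is satisfiable,** follow a satisfying assignment: claim its value for $v$ and choose a true literal of $C$. This gives the optimal value 0 from every initial state.

**If $F$ is unsatisfiable,** take any policy sequence. We choose clauses $C_{n-1},\dots,C_0$ backwards, with $C_{n-1}$ arbitrary. Given $C_{t+1}$, assign to each variable $v$ the value claimed at step $t+1$ in state $(v,C_{t+1})$. Let $C_t$ be a clause that this assignment falsifies.

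From any state $(v,C_0)$ there is a trajectory whose clause at step $t$ is $C_t$ for all $t<n$. By construction it has $\beta_t\ne\alpha_{t+1}$ for every $t\le n-2$. So $\mathrm{val}'=-(n-1)$ at this initial state.

Suppose an algorithm always has regret less than $n-1$. Then $F$ is satisfiable exactly when its output has $\mathrm{val}'>-(n-1)$ at every initial state. For a given policy sequence, the logged letters depend only on the step and the state. The test is therefore a shortest-path computation. This proves Theorem 3(a). ∎

### 5.2 Capped optimism

We adapt the reduction for paths avoiding forbidden pairs (Gabow et al., 1976). Choose an integer $K$ with $d=2/K<\eta$. Build $K$ consecutive blocks. Each block has one layer per clause of $F$, and each layer has one node per literal of its clause. The edges leaving a node are:

- a *penalty edge* of reward $-d$ to every node in a later layer of the same block that carries the complementary literal;
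- an edge of reward 0 to every remaining node of the next layer;
- from the very last layer, an edge of reward 1 to a sink.

Edges that skip layers are subdivided by fresh states with one control, with the penalty paid once. The sink idles with reward 0. The single initial state leads to all nodes of the first layer, with reward 0.

Each node has two controls. *Stop* moves to the sink with reward 0. *Go* branches along all outgoing edges, in any order for lists and uniformly for distributions. The SDP has polynomial size.

**If $F$ is satisfiable,** fix a satisfying assignment and choose *go* exactly at its true literals. A trajectory through true literals earns 1. Every penalty edge that is taken ends at a false literal, where the trajectory stops. So every trajectory earns at least $-d$, and $\mathrm{val}'\ge1-d$.

**If $F$ is unsatisfiable,** take any policy sequence. If no trajectory collects the final reward, then $\mathrm{val}'\le0$. Otherwise, consider a trajectory that does collect it.

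In a block where this trajectory uses no penalty edge, it visits one literal of every clause. Two of these literals are complementary, and the control at both is *go*. We may therefore replace the segment between them by the penalty edge. Doing so in every such block produces a trajectory with at least $K$ penalty edges. Its total reward is at most $1-Kd=-1$, so again $\mathrm{val}'\le0$.

An output of regret at most $1-\eta$ thus has $\mathrm{val}'>0$ exactly when $F$ is satisfiable. Its value is found by one shortest-path and one longest-path computation. This proves Theorem 3(b). ∎

## 6 Discussion

**Algebraic perspective.** Inequality (3) says that a measure of finite defect is a quasimorphism on the monoid $(M\mathbb R,\otimes)$. Proposition 5 shows that this quasimorphism is the only obstruction to finding an exact measure at bounded distance. Example 2 uses a counting quasimorphism of the kind introduced by Brooks (1981).

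**Finite defect is needed.** Additivity alone does not imply Condition 2. Mu et al. (2024) show that the monotone additive statistics of bounded random variables are the mixtures of entropic measures, and such mixtures need not be exact. The arithmetic average on lists, one of Brede and Botta's counter-examples, is also normal and additive but not exact.

If a measure commutes with positive scaling, then scaling $\Phi$ scales $\Delta(\Phi)$, so the defect is 0 or infinite. The average therefore belongs to case (c). Our positive results do not help with inexact measures of this kind.

**The other two conditions.** Suppose a monotone $\rho$ satisfies Conditions 1 and 3 only up to an error $\varepsilon$. Put $\rho'(m)=\sup_v(\rho(v+m)-v)$. Then $\rho'-\rho'(\mathrm{pure}\,0)$ is normal and within $2\varepsilon$ of $\rho$. Replacing the objective by this measure changes every regret by at most $4\varepsilon$. The division into bounded, linear and infinite regret thus persists for normal schedules.

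**Scope of the hardness results.** Theorem 1(b) applies to every measure in its class, but only to backward induction. Theorem 3 applies to every polynomial-time algorithm, but only to two measures.

Some such restriction is unavoidable. Switching costs without non-determinism still fall under case (b). Yet from a fixed initial state they can be optimised by adding the last logged letter to the state. We leave open which measures in case (b) make sublinear regret NP-hard.

## 7 Conclusion

For finitary monads, additive real rewards and normal measures, we have determined what survives of Brede and Botta's theorem when its second condition holds only approximately. A finite defect can be repaired exactly when the corrected measure is additive over independent steps. The repair always succeeds for commutative monads, lists and finitely generated convex sets of distributions, where the total loss is then at most ω. In general the guarantee is (n−1)ω. Unless P = NP, no efficient algorithm improves either guarantee for all the measures to which it applies.
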